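# Learning sparse wavelet expansions on the symmetric group

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelets supported on two-sided cosets have been proposed as a dictionary for sparse modeling on permutations, but there are at least $n!$ of them, and they overlap and cancel. We show that any distribution which is a linear combination of $s$ such wavelets of bounded order can be learned from samples, to accuracy $\varepsilon$, in time polynomial in $n$, $s$ and $1/\varepsilon$. The cosets and coefficients are arbitrary. The estimate can be evaluated and sampled efficiently, although it is not itself a wavelet expansion. The proof rests on a pointwise inequality that limits how much cancellation between cosets can hide.

## 1 Introduction

A distribution over the symmetric group $\mathbb S_n$ has $n!-1$ parameters, so any practical model of rankings or assignments must assume some structure. Band-limited Fourier models [2][3] suit diffuse distributions, and models with small support [4] suit concentrated ones. Many distributions are neither: they fix a large part of the permutation, in one of several ways, and vary smoothly over the rest.

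Kondor and Dempsey [1] introduced wavelets for this intermediate situation. Their fast transform follows one fixed tree of cosets. For sparse modeling they proposed an overcomplete system supported on all two-sided cosets, and observed that these cosets are no longer disjoint. This leaves a basic question. If a distribution is sparse in the overcomplete system, can an efficient algorithm exploit that fact without being told which wavelets occur?

The Boolean cube suggests a negative answer. A noisy parity of $\log_2 s$ bits is a mixture of $O(s)$ subcubes, and no polynomial time algorithm is known for learning such mixtures. The algorithm of Chen and Moitra [8] has $\log s$ in the exponent of $n$. On permutations, learning guarantees are known for noisy mixtures of a few rankings [5], and polynomial time algorithms for mixtures of a constant number of Mallows models [6][7]. None of these covers cosets of unrestricted depth with coefficients of both signs.

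In this paper we show that on $\mathbb S_n$ the answer is positive. Theorem 2 learns any distribution $f$ made of $s$ wavelets of bounded order in time polynomial in $n$, $s$ and $1/\varepsilon$. It needs no incoherence assumption and no bound on the coefficients. The samples may also come from another distribution $p$, provided that $f\le Bp$. The running time is then polynomial in $B$, and the Hellinger error is at most $\varepsilon$ plus an absolute constant times the distance from $f$ to $p$.

The main obstacle is cancellation, since the terms of an expansion can be $n!$ times larger than their sum. Theorem 1 removes it. The span of any $s$ coset indicators has an *envelope*: a mixture of polynomially many uniform distributions on cosets that dominates every function of unit $\ell_1$ norm in the span, up to a polynomial factor.

The envelope plays the role of the sampling distribution in the method of Karp and Luby [9]. Its closest relative with cancellation is the work of Karpinski and Luby on sparse polynomials over GF(2) [10]. The principle that small cosets account for the peaks of a function on $\mathbb S_n$ also underlies global hypercontractivity [11] and spread approximation [12]. We do not use the results of these papers.

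## 2 Two-sided cosets and sparse expansions

We identify a permutation $x$ with the set of pairs $(i,x(i))$. A **pattern** $\alpha$ is a subset of some permutation, and
$$[\alpha]=\{x\in\mathbb S_n \mid \alpha\subseteq x\}$$
is the corresponding **two-sided coset**. The **depth** of $\alpha$ is $|\alpha|$, its **freedom** is $n-|\alpha|$, and its **positions** are the first coordinates of its pairs. The elements of $\alpha\setminus x$ are its **misses** at $x$. A pair $(i,i)$ is a **loop**.

We write $u_\alpha$ for the uniform distribution on $[\alpha]$, and $\|f\|_1=\sum_x|f(x)|$. All implicit constants are absolute.

**Definition 1** *For a set $\mathcal A$ of patterns, $F(\mathcal A)$ is the real span of the indicators $1_{[\alpha]}$, $\alpha\in\mathcal A$. A function is **$s$-sparse** if it lies in some $F(\mathcal A)$ with $|\mathcal A|\le s$.*

A coset $[\gamma]$ of freedom $m$ is a copy of $\mathbb S_m$. On restriction to it, each $1_{[\alpha]}$ either vanishes or becomes the indicator of $\alpha\setminus\gamma$. Thus restriction preserves $s$-sparsity and does not increase the norm. The surviving patterns keep their misses at every $x\in[\gamma]$.

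A wavelet of the overcomplete system [1, Section 4.1] is a matrix element of an irreducible representation $\rho_\lambda$ of such a copy of $\mathbb S_m$, extended by zero. We call $m-\lambda_1$ its **order**. A representation of order $h$ occurs in the permutation representation on $h$-tuples of distinct points [13]. Hence a combination of $s$ wavelets of order at most $h$ is $sn^{2h}$-sparse, and it is enough to study sparse functions.

### 2.1 Switching networks

We will probe sparse functions along Boolean cubes mapped into $\mathbb S_n$. A **network** is a sequence of $t$ layers, each a set of disjoint transpositions. A **switch** is a transposition together with its layer number. For a set $z$ of switches, $\sigma_z$ is the permutation that applies the members of $z$ layer by layer.

As $z$ varies, the point $i$ follows one of at most $2^t$ **routes**, each specified by the states of at most $t$ switches. Their endpoints are **reachable** from $i$.

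By Möbius inversion, any function $g$ of $z$ has unique expansions
$$g(z)=\sum_{\tau\subseteq z}c_\tau,\qquad c_\tau=\sum_{z\subseteq\tau}(-1)^{|\tau\setminus z|}g(z), \tag{1}$$
$$g(z)=\sum_{E\supseteq z}b_E,\qquad b_E=\sum_{z\supseteq E}(-1)^{|z\setminus E|}g(z). \tag{2}$$
If $g$ depends only on the switches in $\Sigma$, then $c_\tau=0$ unless $\tau\subseteq\Sigma$, and $b_E=0$ unless the complement of $E$ lies in $\Sigma$.

Every permutation $\pi$ is classically a product of two involutions. Write each cycle as $(i_0\,i_1\cdots i_{l-1})$, starting from its least point in a given ordering, and put $b(i_r)=i_{-r}$ and $a(i_r)=i_{1-r}$, with indices modulo $l$. Then $\pi=ab$.

The **two-layer network of $\pi$** has first layer $b$ and second layer $a$. It has at most $n$ switches, and using all of them gives $\pi$. The value $\sigma_z(i)$ lies in $\{i,a(i),b(i),ab(i)\}$ and depends on at most three switches.

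**Proposition 1** *Let $G$ be a random set of at most $\Delta n$ non-loop pairs, whose law is invariant under relabeling $\{1,\dots,n\}$. If $\beta$ is a pattern of at least $3K$ non-loop pairs and $K\le n/4$, then $\Pr(\beta\subseteq G)\le(4\Delta/n)^K$.*

**Proof.** Each pair of $\beta$ shares a point with at most two others, so $\beta$ contains $K$ pairs on $2K$ distinct points. There are at least $(n/2)^{2K}$ sequences of $K$ such pairs. All are equally likely to lie in $G$, and $G$ contains at most $(\Delta n)^K$ of them. ■

## 3 Envelopes of sparse expansions

**Theorem 1** *There is an absolute constant $C$ with the following property. Given a set $\mathcal A$ of at most $s$ patterns in $\mathbb S_n$, put $\Lambda=(2ns)^C$. One can compute in polynomial time a set $\mathcal B$ of at most $\Lambda$ patterns such that for every $f\in F(\mathcal A)$ and every $x\in\mathbb S_n$,*
$$|f(x)|\le\Lambda\,\|f\|_1\max_{\beta\in\mathcal B}u_\beta(x). \tag{3}$$

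**Example 1** Classifying permutations by their first disagreement with $x$ expresses the point mass $\delta_x$ as the constant $1$ minus $O(n^2)$ coset indicators. One term has norm $n!$, whereas $\|\delta_x\|_1=1$. The only coset in this expansion that contains $x$ is the whole group. So (3) does not follow from the triangle inequality, and $\mathcal B$ must contain new patterns.

We prove that $f$ can be large at $x$ only if some small coset of $\mathcal A$ has few misses there. The next three propositions are versions of this statement. In all of them, $f\in F(\mathcal A)$ and $|\mathcal A|\le s$.

### 3.1 A coarse bound from left-invariance

**Proposition 2** *Let $0<\theta<1$, $s\theta^K\le1/4$ and $\theta M\ge1$. If every $\alpha\in\mathcal A$ with fewer than $K$ misses at $x$ has freedom at least $M$, then*
$$|f(x)|\le 2s\,\theta^{-M}\|f\|_1/M!.$$

**Proof.** Let $\mathcal A'$ consist of the members of $\mathcal A$ with fewer than $K$ misses. Let $W$ be spanned by the indicators of all patterns that have the same set of positions as some member of $\mathcal A'$. This space is invariant to left-translation.

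Form $G$ by keeping each of the $n^2$ pairs independently with probability $\theta$, and let $X$ be the set of permutations contained in $G$. Only patterns contained in $G$ have nonzero indicators on $X$. Since $\theta^{-m}/m!$ is decreasing for $m\ge M$,
$$\mathbb E\dim W|_X\le s\,n!\,\theta^{n-M}/M!.$$

For $\sigma\in X$, let $\lambda_X(\sigma)$ be the least constant such that $|g(\sigma)|\le\lambda_X(\sigma)\sum_X|g|$ for all $g\in W$. By Auerbach's lemma, $W|_X$ has a basis $\{g_l\}$ of unit vectors in $\ell_1(X)$ whose coordinate functionals have norm one. (The same device is used in [14].) Hence $\lambda_X(\sigma)\le\sum_l|g_l(\sigma)|$, and so $\sum_{\sigma\in X}\lambda_X(\sigma)\le\dim W|_X$.

Both $W$ and the law of $X$ are left-invariant, so $\mathbb E[\lambda_X(\sigma)1_{\sigma\in X}]$ does not depend on $\sigma$. As $\Pr(x\in X)=\theta^n$, this gives
$$\mathbb E[\lambda_X(x)\mid x\in X]\le s\theta^{-M}/M!.$$
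Condition on $x\in X$. With probability at least $1/2$, $\lambda_X(x)$ is at most twice this bound. With probability at least $3/4$, no member of $\mathcal A\setminus\mathcal A'$ lies in $G$, and then $f|_X\in W|_X$. Any $G$ with both properties proves the claim. ■

### 3.2 Shallow patterns

**Proposition 3** *Let $K\le n/4$, $s(12/n)^K\le1/4$ and $D\ge1$. If every $\alpha\in\mathcal A$ with fewer than $3K$ misses at $x$ has depth at most $D$, then*
$$|f(x)|\le n^{O(D)}\|f\|_1/n!.$$

**Proof.** By translation, assume that $x$ is the identity, so that misses are non-loop pairs. Take the two-layer network of a uniformly random $\pi$, using a uniformly random ordering. Its reachable non-loop pairs satisfy Proposition 1 with $\Delta=3$. So with probability at least $3/4$, no $\sigma_z$ contains a member of $\mathcal A$ that has $3K$ or more misses.

In that event $g(z)=f(\sigma_z)$ is a sum of functions of at most $3D$ switches each. By (2), $f(x)=g(\emptyset)$ is a signed sum of $n^{O(D)}$ values $g(z)$ in which $z$ omits at most $3D$ switches. Therefore
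$$|f(x)|\le n^{O(D)}\sum_\rho|f(\pi\rho)|,$$
where $\rho$ runs over all products of at most $3D$ transpositions. The sum has expectation at most $n^{6D}\|f\|_1/n!$, and is at most twice that with probability at least $1/2$. ■

### 3.3 Deep patterns

The loss $n^{O(D)}$ is too large for deep patterns, where we need essentially the exact ratio $n!/(n-D)!$. We obtain it from a network that can hold $D$ points fixed while still moving almost all the others. Put $\delta=2^{-30}$.

**Proposition 4** *Let $n$ exceed an absolute constant, $1\le K\le\delta n$, $0\le D\le\delta n$ and $s\le n^{K/4}$. If every $\alpha\in\mathcal A$ with fewer than $6K$ misses at $x$ has depth at most $D$, then*
$$|f(x)|\le n^{O(K)}\exp(2D/\sqrt n)\,\frac{\|f\|_1}{(n-D)!}.$$

**Proof.** Again let $x$ be the identity. Call $\alpha\in\mathcal A$ *near* if it has fewer than $6K$ non-loop pairs, and *far* otherwise.

*The network.* Let $t=\lfloor\frac12\log_2n\rfloor$. Build $t$ layers in order, each from an independent uniformly random perfect matching, adding a dummy point if $n$ is odd. Discard a matched pair if it contains the dummy, or if one of its points is reachable from the other through the earlier layers.

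In this network a route that leaves its starting point never returns to it. Hence the set of points moved by $\sigma_z$ is exactly the set $V(z)$ of points touched by $z$. We claim that with positive probability the network has two further properties.

(a) *Every far pattern has more than $3K$ misses at every $\sigma_z$.*

Choose $6K$ non-loop pairs from each far pattern. By Proposition 1 with $\Delta=\sqrt n$, the probability that for some far pattern $3K$ of its chosen pairs are reachable is at most $s\,2^{6K}(4/\sqrt n)^K\le1/4$. Outside this event, (a) holds.

For a near pattern, let $P$ be the set of points at which it has loops. Say that layer $c$ is *lost* for $i$ if the pair containing $i$ is discarded or the partner of $i$ lies in $P$. Call $i$ *weak* if at least $t/2$ layers are lost for it.

(b) *Every near pattern has fewer than $K$ weak points.*

Given the earlier layers, at most $D+2\sqrt n+1\le2\delta n$ partners would make the next layer lost for $i$. Take a set $I$ of at most $K$ points and reveal their partners one by one. This takes at least $|I|/2$ steps, each uniform over at least $n/2$ points. So the layer is lost for all of $I$ with conditional probability at most $(4\delta)^{|I|/2}$. A union bound over $K$ points and their lost layers bounds the probability of $K$ weak points by
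$$n^K2^{tK}(4\delta)^{tK/4}=n^K2^{-6tK}\le n^{-K}.$$
Since $sn^{-K}\le1/4$, we can fix a network satisfying both (a) and (b).

*Values on the network.* Suppose $|V(z)|\ge n/2$, and restrict $f$ to the coset that fixes every point outside $V(z)$. A pattern with fewer than $3K$ misses at $\sigma_z$ is near, by (a). Each of its loops in $V(z)$ is a miss, so its depth in this coset is less than $9K$. Proposition 3 gives
$$|f(\sigma_z)|\le n^{O(K)}\|f\|_1/|V(z)|!. \tag{4}$$

*The expansion.* We now expand $g(z)=f(\sigma_z)$ as in (2). Far patterns contribute nothing. A near pattern is contained in $\sigma_z$ exactly when $z$ has no switch touching $P$ and each of its non-loop pairs is realized by a route.

The indicator of one route is a signed sum of at most $2^t$ indicators of the form "$z$ avoids a given set of at most $t$ switches". Thus the indicator of the pattern is a combination of at most $(4^t)^{6K}\le n^{6K}$ functions $1_{z\subseteq E}$. Here $E$ consists of all switches except those touching $P$ and a further set $J$, with $|J|\le6Kt$. So at most $sn^{6K}$ coefficients $b_E$ are nonzero, and each belongs to a set of this form.

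A point outside $P$ that is not weak has more than $t/2$ switches not touching $P$. The set $J$ can contain all of these for at most $24K$ points. By (b),
$$|V(E)|\ge n-D-25K\ge n/2.$$

If $z\supseteq E$, each switch of $z\setminus E$ either lies in $J$ or touches a point of $P$, and $P$ is disjoint from $V(E)$. The number of $z\supseteq E$ with $|V(z)|=|V(E)|+r$ is therefore at most $2^{6Kt}\binom{D+25K}{r}2^{tr}$. From (2) and (4),
$$|b_E|\le\frac{n^{O(K)}\|f\|_1}{|V(E)|!}\sum_r\binom{D+25K}{r}\Big(\frac{\sqrt n}{n/2}\Big)^r\le n^{O(K)}\exp(2D/\sqrt n)\frac{\|f\|_1}{(n-D)!}.$$
Summing $f(x)=g(\emptyset)=\sum_Eb_E$ completes the proof. ■

### 3.4 Constructing the envelope

**Proof of Theorem 1.** Let $N=2ns$, and let $C_0$ be a large constant. Assume that $\|f\|_1=1$ and $f(x)\ne0$, and let $m$ be the least integer with
$$m!\,|f(x)|\ge N^{C_0}. \tag{5}$$
We put the empty pattern in $\mathcal B$, which settles the case $m\ge n$.

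Otherwise set $k=\lceil\log N/\log m\rceil$, so that $N\le m^k\le N^2$. Since $m!\ge N^{C_0}$, taking $C_0$ large makes $m$ as large, and $k/m$ as small, as we need.

It suffices to find a pattern $\beta\subseteq x$ of freedom at most $m+O(k)$ in a list of size $N^{O(1)}$ that depends only on $\mathcal A$ and $m$. Indeed, then $|[\beta]|\le m!\,N^{O(1)}$, while $|f(x)|<mN^{C_0}/m!$ by the minimality of $m$.

*Coarse location.* Let $M=m+\lceil\delta m/2\rceil$, $\theta=m^{-\delta/4}$ and $K_1=\lceil8k/\delta\rceil$. Then $s\theta^{K_1}\le1/4$ and $\theta^{-M}\le m^{\delta m/2}\le M!/m!$. The conclusion of Proposition 2 would contradict (5). So some $\alpha_1\in\mathcal A$ has freedom less than $M$ and fewer than $K_1$ misses at $x$.

We cannot afford to guess these misses among all $n$ positions, but a second pattern locates them. Restrict $f$ to the coset that agrees with $x$ at the positions of the misses of $\alpha_1$, and repeat the argument. This yields $\alpha_2\in\mathcal A$ of freedom less than $M+K_1$, with fewer than $K_1$ misses, none of them at those positions. Consequently
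$$\alpha_1\setminus x\subseteq\alpha_1\setminus\alpha_2,\qquad|\alpha_1\setminus\alpha_2|\le M+3K_1\le3m.$$
The second relation holds because at each position of $\alpha_1\setminus\alpha_2$, either $\alpha_2$ imposes no constraint or one of the two patterns has a miss.

Thus $\gamma=\alpha_1\cap x$ belongs to a list of $s^2(3m+1)^{K_1}=N^{O(1)}$ patterns. Its freedom is at most $M+K_1\le m+\delta m$.

*Refinement.* Suppose that $\gamma\subseteq x$ has freedom $m+r$ with $0<r\le\delta m$. Let $K=4k$ and $r'=\lceil C_1(k+r/\sqrt m)\rceil$, where $C_1$ is a large constant independent of $C_0$. If $r\le r'$, keep $\gamma$. Otherwise consider Proposition 4 inside $[\gamma]$, with $D=r-r'$. Its conclusion would be
$$|f(x)|\le m^{O(k)}\exp(2r/\sqrt m)/(m+r')!\le1/m!,$$
which contradicts (5). So some $\alpha\in\mathcal A$ compatible with $\gamma$ has $|\alpha\setminus\gamma|>D$ and fewer than $6K$ misses.

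Replace $\gamma$ by $\gamma\cup(\alpha\cap x)$, whose freedom is at most $m+r'+6K$. Given $\gamma$, there are at most $s(2m+1)^{6K}=N^{O(1)}$ possibilities for the new pattern.

One refinement reduces $r$ to $O(k+\sqrt m)$, and a second reduces it to $O(k)$. Let $\mathcal B$ be the union of the resulting lists over all $m<n$ with $m!\ge N^{C_0}$. Each list is produced by direct enumeration, without reference to $f$ or $x$. ■

## 4 Local polynomial majorants

Theorem 1 reduces learning to estimating a density inside one coset $\mathbb S_m$. A familiar approach is to ignore deep patterns, which are rarely satisfied [17], and fit the rest by regression. Here this fails, because deleting the deep terms can expose an enormous term that they were canceling.

We instead expand around a random base point, in the coordinates of the two-layer network. The coefficients are then differences of values of the function, so they do not depend on how its expansion was written.

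Fix $y\in\mathbb S_m$. For $x\in\mathbb S_m$, let $S(x)$ be the set of switches of the two-layer network of $y^{-1}x$, using the natural ordering. The **cube of $x$** consists of the points $y\sigma_z$ with $z\subseteq S(x)$. It contains both $y$ and $x$.

A pattern $\beta$ is **accessible** from $x$ if, for every $(i,j)\in\beta$, the point $y^{-1}(j)$ is reachable from $i$ in this network. This is easy to test, and it holds whenever the cube meets $[\beta]$.

If $x$ and $y$ are independent and uniform, then $y$ is independent of the network. Hence for $|\beta|\le m/2$,
$$\Pr\nolimits_{x,y}(\beta\text{ is accessible from }x)\le(8/m)^{|\beta|}. \tag{6}$$

Given an integer $1\le k\le m/200$, put $Z=m^k$, $H=Z^4$ and $d=24k$. Let $\mathcal Q_y$ be the convex set of functions
$$q(x)=\sum_{\tau\subseteq S(x),\ |\tau|\le d}q_\tau,\qquad|q_\tau|\le Z^{20},$$
where the $Z^{O(1)}$ coefficients $q_\tau$ do not depend on $x$. We write $\mathbb E_x$ for the uniform average over $\mathbb S_m$.

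**Proposition 5** *Let $m$ be at least an absolute constant $m_0$, let $\varphi\ge0$ be $s$-sparse on $\mathbb S_m$, and put $\bar\varphi=\min(\varphi,H)$. Let $\mathcal C$ be a set of at most $Z$ patterns of depth $3k$. Suppose that*
$$U=\{\varphi>H\}\setminus\textstyle\bigcup_{\beta\in\mathcal C}[\beta]$$
*has uniform measure at most $A_0/(ZH)$, where $A_0\ge1$ and $s^3A_0\le Z^{1/4}$. Let $R$ be the set of $x$ from which no member of $\mathcal C$ is accessible.*

*Then, with probability at least $1-3Z^{-1/4}$ over a uniform $y$, the complement of $R$ has measure at most $1/Z$, and some $g\in\mathcal Q_y$ satisfies*
$$g\ge\bar\varphi\ \text{ everywhere},\qquad\mathbb E_x[1_R(g-\bar\varphi)]\le Z^{-1/4}.$$

**Proof.** Write $\varphi\in F(\mathcal A)$ with $|\mathcal A|\le s$. By taking $m_0$ large, we may bound each factor $2^{O(k)}$ below by $Z^{1/4}$. By (6), the complement of $R$ has expected measure at most $Z(8/m)^{3k}\le Z^{-7/4}$.

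*Few coefficients are nonzero.* Call $y$ *good* if every $\alpha\in\mathcal A$ of depth greater than $4d$ has more than $2d$ misses at $y$. Looking at $4d$ pairs of each such pattern shows that this fails with probability at most $s2^{4d}(2/m)^{2d}\le1/Z$. Assume that $y$ is good, and for $|\tau|\le d$ put
$$c_\tau=\sum_{z\subseteq\tau}(-1)^{|\tau\setminus z|}\varphi(y\sigma_z).$$
The points in this sum differ from $y$ in at most $2d$ positions, so only patterns of depth at most $4d$ contribute.

For each such $\alpha$, let $\Sigma_\alpha\subseteq S(x)$ be the set of at most $12d$ switches that determine $\sigma_z$ at the positions of $\alpha$. Let $\mathcal T(x)$ be the family of all subsets of these sets. It depends only on $y^{-1}x$, and has at most $A=s2^{12d}$ members. If $\tau\subseteq S(x)$, $|\tau|\le d$ and $c_\tau\ne0$, then $\tau\in\mathcal T(x)$.

*The majorant.* We truncate (1) and add a term that detects when the truncation may be wrong, in the spirit of the sandwiching polynomials of [15].

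Call $\tau$ *large* if $|c_\tau|>2^dH$. For each $\alpha\in\mathcal A$ of depth greater than $8k$, fix a subpattern $\alpha'$ of depth $8k$. Let $w_\alpha(x)$ be the product, over $(i,j)\in\alpha'$, of the number of routes from $i$ to $y^{-1}(j)$. It is an integer between $0$ and $4^{8k}$, and is positive exactly when $\alpha'$ is accessible.

A route is determined by the switches that it uses. So each factor of $w_\alpha$ is a sum of at most $m+3$ indicators $1_{\tau\subseteq S(x)}$ with $|\tau|\le2$.

With $\tau$ ranging over the subsets of $S(x)$ of size at most $d$, define
$$w(x)=\#\{\tau\text{ large}\}+\sum_{|\alpha|>8k}w_\alpha(x),\qquad g(x)=\sum_{\tau\text{ not large}}c_\tau+(A+1)2^dH\,w(x).$$
The multiplier $(A+1)2^dH$ is at most $Z^5$, and the coefficients of $w$ are at most $1+s(m+3)^{8k}\le Z^{10}$. Hence $g\in\mathcal Q_y$.

If $w(x)=0$, every pattern of $\mathcal A$ that meets the cube has depth at most $8k$, and so depends on at most $d$ switches. Then $g(x)=\varphi(x)$ by (1). If $w(x)\ge1$, then $g(x)\ge H$. In both cases
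$$\bar\varphi(x)\le g(x)\le s^22^{O(k)}H.$$

*The error.* Suppose that $x\in R$ and $g(x)\ne\bar\varphi(x)$. Then some $\alpha'$ is accessible, or $\varphi(x)>H$, or $\varphi(y\sigma_z)>H$ for some $z\in\mathcal T(x)$. In the last two cases the point in question belongs to $U$, because the cube of $x$ avoids the cosets of $\mathcal C$. Given $y^{-1}x$, each of these at most $A+1$ points is uniformly distributed. Therefore
$$\mathbb E_{x,y}\big[1_{y\text{ good}}1_R\,(g-\bar\varphi)\big]\le s^22^{O(k)}H\Big(\frac{(A+1)A_0}{ZH}+s(8/m)^{8k}\Big)\le Z^{-1/2}.$$
Markov's inequality completes the proof. ■

## 5 A polynomial time learning algorithm

We measure error by the Hellinger distance
$$\mathfrak h(f,p)=\Big(\sum_x\big(\sqrt{f(x)}-\sqrt{p(x)}\big)^2\Big)^{1/2},$$
which bounds the total variation distance between probability distributions.

**Theorem 2** *Let $f$ and $p$ be probability distributions on $\mathbb S_n$. Suppose that $f$ is a real linear combination of at most $s$ two-sided coset wavelets of order at most $h$, and that $f\le Bp$ pointwise. Given $n,s,h,B,\varepsilon$ and independent samples from $p$, Algorithm 1 runs in time polynomial in $n^{h+1}$, $s$, $B$ and $1/\varepsilon$. With probability at least $0.9$ it returns a function $\hat p\ge0$ with*
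$$\mathfrak h(\hat p,p)\le C\,\mathfrak h(f,p)+\varepsilon,$$
*where $C$ is an absolute constant. The same bound holds for $\hat p/\|\hat p\|_1$. One can evaluate $\hat p$ in polynomial time, and sample from $\hat p/\|\hat p\|_1$ in expected polynomial time.*

The case $p=f$, $B=1$ is the result stated in the abstract. Replacing $s$ by $sn^{2h}$, we assume that $f$ is $s$-sparse, and take $\Lambda$ from Theorem 1. It suffices to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$.

The algorithm does not know the envelope of $f$. It uses the agreements between samples instead.

**Proposition 6** *Let $\mathcal L$ consist of the empty pattern and all intersections $x\cap x'\cap x''$ of points in a sample from $p$. Let $\gamma(x)$ be the deepest member of $\mathcal L$ contained in $x$, with ties broken by a fixed rule. For a sample of size polynomial in $\Lambda$, $B$ and $1/\varepsilon$, with probability at least $0.99$ the set*
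$$Y=\{x\mid f(x)>\Lambda u_{\gamma(x)}(x)\}$$
*satisfies $f(Y)\le\varepsilon^2$.*

**Proof.** Since $p\ge f/B$, each sample may be regarded as a draw from $f$ with probability $1/B$. By Theorem 1, the sets $Y_\beta=\{x\in[\beta]\mid f(x)\le\Lambda u_\beta(x)\}$, $\beta\in\mathcal B$, cover $\mathbb S_n$. Discard those with $f(Y_\beta)<\varepsilon^2/(2\Lambda)$.

For a remaining $\beta$, draw $x'$ and $x''$ independently from $f$ conditioned on $Y_\beta$. The expectation of $2^{\#\text{fixed points}}$ for a uniform permutation is less than $3$, so
$$\mathbb E\,2^{|x'\cap x''|-|\beta|}\le3\Lambda/f(Y_\beta).$$
With high probability the sample therefore contains $x',x''\in[\beta]$ for which $x\mapsto x\cap x'\cap x''$ takes at most $T=12\Lambda^2/\varepsilon^2$ values on $[\beta]$. All these values contain $\beta$.

Discard the fibers of this map whose $f$-mass is below $\varepsilon^2/(2\Lambda T)$. With high probability, a second batch of samples meets all the remaining fibers. For $x\in Y_\beta$ in such a fiber we have $|\gamma(x)|\ge|\beta|$, and hence $x\notin Y$. The total discarded mass is at most $\varepsilon^2$. ■

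The sets $X_\gamma=\{x\mid\gamma(x)=\gamma\}$ partition $\mathbb S_n$, and we estimate $f$ on each of them separately. Inside $[\gamma]\cong\mathbb S_m$, write $\varphi=m!\,f$ and $\varphi_p=m!\,p$. With $Z$ and $H$ as in Section 4, put $\kappa=Z^{-1/4}$ and
$$\psi(t)=\begin{cases}\log(\kappa+\min(t,H))&t\ge0,\\ \log\kappa+t/\kappa&t<0,\end{cases}\qquad\ell_x(t)=|t|-(\varphi_p(x)+\kappa)\,\psi(t).$$
The function $\psi$ is concave and nondecreasing, so $\ell_x$ is convex.

> 1. Form $\mathcal L$ as in Proposition 6, and put $\Omega=100\,sB\Lambda|\mathcal L|/\varepsilon$.
> 2. For each $\gamma\in\mathcal L$, of freedom $m$, do the following.
>    - (i) If $m\ge m_0$, put $k=\lceil16\log\Omega/\log m\rceil$. If $m<m_0$ or $k>m/200$, define $\hat p$ on $X_\gamma$ by empirical frequencies and go to the next $\gamma$.
>    - (ii) Start with $\mathcal C=\emptyset$. While some pattern of depth $3k$ inside $[\gamma]$ would newly cover at least a $1/Z$ fraction of all the samples, add it to $\mathcal C$.
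>    - (iii) Draw a uniform $y\in[\gamma]$, form $R$ as in Proposition 5, and let $X=X_\gamma\cap R$.
>    - (iv) Find $q\in\mathcal Q_y$ that minimizes $\mathbb E_x[1_X\ell_x(q(x))]$ to within $\kappa$.
>    - (v) Let $\bar q$ be $q$ clipped to $[0,H]$. Set $\hat p=\bar q/m!$ on $X$, and $\hat p=0$ on $X_\gamma\setminus X$.
> 3. Return $\hat p+\varepsilon^2u_\emptyset$.

**Algorithm 1:** Learning a sparse distribution. Each step that needs samples draws a fresh batch of polynomial size.

**Proof of Theorem 2.** We show that for each $\gamma$, with probability at least $1-4\Omega^{-4}$, step 2 takes polynomial time and achieves
$$\sum_{X_\gamma}\big(\sqrt{\hat p}-\sqrt f\big)^2=O\Big(\sum_{X_\gamma}\big(\sqrt p-\sqrt f\big)^2+f(Y\cap X_\gamma)+\Omega^{-4}\Big). \tag{7}$$

If step (i) uses empirical frequencies, then $m!\le(n\Omega)^{O(1)}$. Polynomially many samples estimate $p$ on $[\gamma]$ to $\ell_1$ error $\Omega^{-4}$, and (7) follows. From now on $\Omega^{16}\le Z\le n\Omega^{16}$.

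*Removing the peaks.* Step (ii) stops with $|\mathcal C|\le Z$. There are at most $(m^{6k}+1)^{Z+1}$ sets obtained from a coset of depth $3k$ by removing at most $Z$ others. By Hoeffding's inequality, polynomially many samples estimate all their probabilities to within $1/Z$. So when the step ends, every coset of depth $3k$ has uncovered $p$-mass at most $2/Z$.

Apply Theorem 1 inside $[\gamma]$. A point with $\varphi(x)>H$ lies in a listed coset $[\beta]$ with $H<\Lambda m^{|\beta|}$, and hence $|\beta|>3k$. Thus $\{\varphi>H\}$ is covered by at most $\Lambda$ cosets of depth $3k$. It follows that $f(U)\le Bp(U)\le2B\Lambda/Z$. Proposition 5 applies with $A_0=2B\Lambda$ and supplies a majorant $g$.

*Solving the convex program.* The objective in step (iv) is a sum of two expectations, one under $u_\gamma$ and one under $p$. The dimension, diameter, range and Lipschitz constant of the problem are all polynomially bounded. By Hoeffding's inequality on a net, polynomially many samples approximate the objective uniformly to within $\kappa/3$. Subgradient descent minimizes the empirical objective to within $\kappa/3$ in polynomial time.

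*Accuracy.* As is usual for likelihood over a convex class [16], we compare $q$ with the midpoint $(q+g)/2\in\mathcal Q_y$. Since $g\ge\bar\varphi$ and $\psi$ is nondecreasing,
$$\ell_x\big(\tfrac{q+g}2\big)\le\ell_x\big(\tfrac{q+\bar\varphi}2\big)+\tfrac12(g-\bar\varphi).$$
Putting $\Phi_x(t)=\ell_x(t)-\ell_x\big((t+\bar\varphi(x))/2\big)$, we obtain
$$\mathbb E_x[1_X\Phi_x(q(x))]\le2\kappa. \tag{8}$$

The slope of $\ell_x$ takes its least value, which is negative, throughout $t<0$. It takes its greatest value, $1$, throughout $t>H$. So $\Phi_x$ decreases on the first range and increases on the second, which gives $\Phi_x(q)\ge\Phi_x(\bar q)$.

Write $v=\bar q+\kappa$, $v_f=\bar\varphi+\kappa$, $v_p=\varphi_p+\kappa$ and $\zeta=|\sqrt{v_p}-\sqrt{v_f}|$. Using $\log t\ge1-1/t$, and then $|v_p-v_f|\le2\zeta\sqrt{v_f}+\zeta^2$,
$$\begin{aligned}\Phi_x(\bar q)&=\frac{v-v_f}2+v_p\log\frac{v+v_f}{2v}\ \ge\ \frac{(v-v_f)^2}{2(v+v_f)}-\frac{(v-v_f)(v_p-v_f)}{v+v_f}\\&\ge\frac{(v-v_f)^2}{4(v+v_f)}-5\zeta^2\ \ge\ \tfrac14\big(\sqrt v-\sqrt{v_f}\big)^2-5\zeta^2.\end{aligned}$$

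Adding $\kappa$ changes a square root by at most $\sqrt\kappa$. Moreover, on $X_\gamma$ we have $(\sqrt\varphi-\sqrt{\bar\varphi})^2\le\varphi1_Y$, because $H\ge\Lambda$. Substituting in (8) proves the bound (7) for the part of the sum over $X$. On $X_\gamma\setminus R$ the estimate is zero, and the sum is at most $f(Y\cap X_\gamma)+\Lambda/Z$. This proves (7).

Summing over $\gamma$ and using Proposition 6 gives $\mathfrak h(\hat p,f)=O(\mathfrak h(f,p)+\varepsilon)$. The triangle inequality gives the same bound for $\mathfrak h(\hat p,p)$. Step 3 changes this distance by at most $\varepsilon$, and normalization at most doubles it.

Finally, the returned function is explicit, has norm at least $\varepsilon^2$, and is bounded by a known polynomial multiple of $\sum_{\gamma\in\mathcal L}u_\gamma$. It can therefore be sampled by rejection. ■

## 6 Applications

### 6.1 Ranking data with outliers

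A group of voters who agree on the positions of certain candidates occupies a two-sided coset. Wavelets of order $h$ on that coset describe interactions among $h$ of the remaining candidates. Theorem 2 learns a population made of such groups without knowing the groups or how many positions each of them fixes.

The method also tolerates outliers. Suppose that $p=(1-\eta)f+\eta p'$, where $p'$ is an arbitrary distribution and $\eta\le1/2$. We may take $B=2$, and $\mathfrak h(f,p)^2\le2\eta$. So $f$ is recovered to within $O(\sqrt\eta)+\varepsilon$, with a constant that does not depend on $n$ or $s$.

### 6.2 Distances and positivity

Truncated expansions, such as those used in multi-object tracking [2][3], can take negative values. The envelope makes it possible to compute with their absolute values and positive parts.

**Proposition 7** *Given an explicit $s$-sparse expansion of $f\ne0$, one can estimate $\|f\|_1$ to within a factor $1\pm\varepsilon$, with probability at least $0.9$, in time polynomial in the input length and $1/\varepsilon$. In the same time one can sample from a distribution within total variation distance $\varepsilon$ of $|f|/\|f\|_1$.*

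**Proof.** Let $\mu$ be the average of the $u_\beta$ with $\beta\in\mathcal B$. For $x$ drawn from $\mu$, the ratio $|f(x)|/\mu(x)$ has mean $\|f\|_1$, and by (3) it never exceeds $\Lambda^2\|f\|_1$. Averaging $O(\Lambda^2/\varepsilon^2)$ draws gives the estimate. Repetition reduces its failure probability to $\varepsilon/2$, and rejection sampling from $\mu$ then gives the second claim. ■

Applied to a difference, this computes the total variation distance between two sparse models to *relative* accuracy, however close they are. If $\sum_xf(x)\ge0$, rejecting the negative points samples from the positive part of $f$.

## 7 Conclusions

Sparsity in the overcomplete coset dictionary, with wavelets of bounded order, is enough for polynomial time learning on $\mathbb S_n$. The reason is that whatever survives the cancellation between $s$ cosets lies under an envelope made of polynomially many cosets, and samples reveal an adequate substitute for this envelope.

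Our exponents are very large, so Algorithm 1 establishes tractability and is not yet a practical method. Two theoretical questions also remain open. The first is whether the output can itself be a short wavelet expansion. The second is whether the condition $f\le Bp$ can be dropped when the model is only approximately correct.

## References

[1] R. Kondor and W. Dempsey. Multiresolution analysis on the symmetric group. In *NIPS*, 2012.

[2] R. Kondor, A. Howard, and T. Jebara. Multi-object tracking with representations of the symmetric group. In *AISTATS*, 2007.

[3] J. Huang, C. Guestrin, and L. Guibas. Fourier theoretic probabilistic inference over permutations. *Journal of Machine Learning Research*, 10:997–1070, 2009.

[4] S. Jagabathula and D. Shah. Inferring rankings under constrained sensing. In *NIPS*, 2008.

[5] A. De, R. O'Donnell, and R. Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216, 2018.

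[6] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. In *FOCS*, 2018.

[7] C. Mao and Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784, 2020.

[8] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019.

[9] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In *FOCS*, 1983.

[10] M. Karpinski and M. Luby. Approximating the number of zeroes of a GF[2] polynomial. *Journal of Algorithms*, 14, 1993.

[11] Y. Filmus, G. Kindler, N. Lifshitz, and D. Minzer. Hypercontractivity on the symmetric group. *Forum of Mathematics, Sigma*, 12, 2024.

[12] A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 445, 2024.

[13] P. Diaconis. *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.

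[14] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 38, 2009.

[15] M. Braverman. Polylogarithmic independence fools $AC^0$ circuits. *Journal of the ACM*, 57, 2010.

[16] S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21, 1993.

[17] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *COLT*, 1990.
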